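# Nonmonotone Submodular Maximization via a Quadratic Invariant for Recursive Local Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that local search on a nonnegative submodular function stops at a poor set. Then the complement of this set has a valuable subset and a valuable superset, and looking for them means solving two smaller instances of the same problem. We show that this observation suffices to prove the theorem of Feldman, Naor and Schwartz that the Nonmonotone Submodular Maximization Problem has a 0.42-approximation.

The recursion is due to Dobzinski and Mor, who obtained a ratio of $2/5-\varepsilon$ at depth two and left larger depths open. We analyze the full recursion by an induction whose step is the completion of one square. This gives a deterministic $(1-1/\sqrt3-\varepsilon)$-approximation, where $1-1/\sqrt3>0.4226$. The proof uses no probability, continuous extensions or linear programming.

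## 1 Introduction

A local search algorithm can get stuck far below the optimum. Take the cut function of a directed graph with a heavy arc from $u$ to $v$ and a light arc back. The set $\{v\}$ is nearly worthless, yet no single insertion or deletion improves it. In this example the failure is informative, because the complement of $\{v\}$ is optimal. How much can be extracted, in general, from the complement of a poor local optimum?

We study this question for the Nonmonotone Submodular Maximization Problem (NSM). A function $f$ on the subsets of a finite ground set $\mathcal E$ is *submodular* if
$$f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\qquad\text{for all }A,B\subseteq\mathcal E .$$
In NSM, $f$ is nonnegative and submodular, an oracle reports its value on any requested set, and the goal is a set of maximum value. We write $OPT$ for such a set.

The main result of Feldman, Naor and Schwartz [6, Theorem 3] is a polynomial time randomized algorithm whose output has expected value at least $0.42f(OPT)$. We prove this guarantee for a simpler algorithm, which meets it on every run (Theorem 1). The same analysis also recovers the guarantee of their structural continuous greedy algorithm (Theorem 2).

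### 1.1 The Recursive Local Search Algorithm

Let $S$ be a local optimum and let $\bar S$ be its complement. Neither $OPT\cap S$ nor $OPT\cup S$ is better than $S$. By submodularity, both $OPT\cap\bar S$ and $OPT\cup\bar S$ are therefore worth at least $f(OPT)-f(S)$. The idea of improving the complement on the strength of these two sets comes from [6], where it is carried out by a continuous process.

Dobzinski and Mor [4] use recursion instead. One call decides which elements to delete from $\bar S$, and another decides which elements to add to it. Both changes are applied, and the result is compared with $S$. They prove a ratio of $2/5-\varepsilon$ at depth two, and their main open question is whether deeper recursion gives a better ratio. We use their algorithm with no limit on the depth, and with minor changes to the way the local search starts and stops.

### 1.2 Simplifying the Analysis

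We describe a call by three numbers. Its output gains $p$ over the empty set, gains $q$ over the ground set, and falls short of the optimum by $d$. Three applications of the definition of submodularity relate a call to its two subcalls:
$$p\ge p_1+p_2,\qquad q\ge q_1+q_2,\qquad d\le d_1+p_1,\qquad d\le d_2+q_2 .$$
These relations restate the composition lemma of [4]. Our contribution is the observation that they preserve the inequality
$$d^2\le 2pq .$$
Applying this inequality to the two subcalls of the first call proves the theorem.

For comparison, the proof in [6] needs the multilinear and Lovász extensions, simulated annealing, a starting bound from [9], and two discretized differential equations. None of these is needed here.

The simplest later proof that we know of is the analysis of the randomized double greedy algorithm by Buchbinder, Feldman, Naor and Schwartz [3]. It chooses probabilities from marginal values, couples the algorithm with a random sequence of modified optima, and bounds the expected loss of this sequence by a case analysis. Making it deterministic [1] further requires an explicit distribution over states, updated through extreme points of linear programs. The present proof dispenses with the probabilities, the coupling and the derandomization. After the four relations above, it is elementary algebra.

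This is the sense in which our proof is simpler. Its length is comparable to that of the analysis in [3], and we do not claim to save lines over it. Double greedy also remains the better algorithm, since it achieves the ratio $1/2$ in linear time.

### 1.3 Related Work

Feige, Mirrokni and Vondrák [5] obtained ratios approaching $1/3$ by local search and $2/5$ by a randomized variant of it. They also proved that a ratio of $1/2+\varepsilon$ requires exponentially many queries. Oveis Gharan and Vondrák [9] reached $0.41$, and this was followed by the ratio $0.42$ of [6] and the optimal ratio of [3, 1]. Recently, Graur et al. [7] and Hajiaghayi [8] showed that a single sweep over a random permutation achieves $\sqrt2-1$, which is just below $0.42$.

Keeping track of $f(\varnothing)$ and $f(\mathcal E)$ in the guarantee is a familiar device [3, 4]. Our invariant also has a counterpart for double greedy: up to its error term, the weighted guarantee in [2, Theorem 2.5] can be rewritten as $d^2\le pq$. This suggested the form of the invariant, but our proof does not use it.

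**Organization.** Section 2 fixes notation and proves a standard fact about local optima. Section 3 presents the algorithm and proves the approximation ratio. Section 4, which is not needed for that proof, derives the structural guarantee.

## 2 Preliminaries

Let $n=|\mathcal E|$, and write $\bar S=\mathcal E\setminus S$, $S+e=S\cup\{e\}$ and $S-e=S\setminus\{e\}$. For $\delta\ge0$, a set $S$ is *$\delta$-locally optimal* if no insertion or deletion of one element raises its value by more than $\delta$. The next lemma is an additive version of a lemma from [5].

**Lemma 1.** *If $S$ is $\delta$-locally optimal, then*
$$f(OPT\cap S)\le f(S)+|S|\delta\qquad\text{and}\qquad f(OPT\cup S)\le f(S)+|\bar S|\delta .$$

*Proof.* For $e\in B\subseteq S$, submodularity gives $f(B-e)-f(B)\le f(S-e)-f(S)\le\delta$. Deleting the elements of $S\setminus OPT$ one at a time proves the first bound. For $e\notin B\supseteq S$, it gives $f(B+e)-f(B)\le f(S+e)-f(S)\le\delta$. Inserting the elements of $OPT\setminus S$ one at a time proves the second. ∎

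## 3 The Recursive Local Search Algorithm

All calls of the following algorithm share one threshold $\delta\ge0$.

> **Recursive Local Search for NSM** $(f,\mathcal E)$:
>
> 1. Let $S$ be the better of $\varnothing$ and $\mathcal E$.
> 2. While inserting or deleting one element raises $f(S)$ by more than $\delta$, do so.
> 3. If $S=\varnothing$ or $S=\mathcal E$, return $S$.
> 4. Recurse on the ground set $\bar S$ with the function $A\mapsto f(A)$, obtaining $T_1$.
> 5. Recurse on the ground set $S$ with the function $A\mapsto f(\bar S\cup A)$, obtaining $T_2$.
> 6. Return the better of $S$ and $T_1\cup T_2$.

The functions in Steps 4 and 5 are nonnegative and submodular, and their ground sets are strictly smaller than $\mathcal E$.

**Theorem 1.** *Let $n\ge1$ and $0<\varepsilon\le1$. Set $\delta=\varepsilon L/n$, where $L=\max_{|A|\le1}f(A)$. Then Recursive Local Search runs in time polynomial in $n$ and $1/\varepsilon$, and its output $T$ satisfies*
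$$f(T)\ge(1-\varepsilon)\Bigl(1-\frac1{\sqrt3}\Bigr)f(OPT).$$
*In particular, $\varepsilon=1/200$ gives a deterministic $0.42$-approximation for* NSM.

Consider any call, and let $f$, $\mathcal E$, $OPT$ and $T$ denote its own function, ground set, optimum and output. Define
$$p=f(T)-f(\varnothing),\qquad q=f(T)-f(\mathcal E),\qquad d=\max\{0,\ f(OPT)-f(T)-|\mathcal E|\delta\}.$$
All three numbers are nonnegative, because $f(T)\ge f(S)\ge\max\{f(\varnothing),f(\mathcal E)\}$. If the call returns in Step 3, then $OPT$ equals $OPT\cup S$ or $OPT\cap S$, so $d=0$ by Lemma 1.

Otherwise, we use subscripts 1 and 2 for the numbers belonging to the calls in Steps 4 and 5. Thus
$$\begin{aligned}
p_1&=f(T_1)-f(\varnothing), &\qquad q_1&=f(T_1)-f(\bar S),\\
p_2&=f(\bar S\cup T_2)-f(\bar S), & q_2&=f(\bar S\cup T_2)-f(\mathcal E).
\end{aligned}$$
The following lemma expresses the argument of [4, Claim 2.8] in these terms.

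**Lemma 2.** *A call that does not return in Step 3 satisfies*
$$p\ge p_1+p_2,\qquad q\ge q_1+q_2,\qquad d\le d_1+p_1,\qquad d\le d_2+q_2 .$$

*Proof.* Submodularity, applied to $T_1\cup T_2$ and $\bar S$, gives
$$f(T_1\cup T_2)\ge f(T_1)+f(\bar S\cup T_2)-f(\bar S).\tag{1}$$
Since $f(T)\ge f(T_1\cup T_2)$, subtracting $f(\varnothing)$ or $f(\mathcal E)$ proves the first two claims. Next,
$$\begin{aligned}
f(OPT)+f(\varnothing)&\le f(OPT\cap S)+f(OPT\cap\bar S)\\
&\le\bigl[f(T)+|S|\delta\bigr]+\bigl[f(T_1)+d_1+|\bar S|\delta\bigr],\\[4pt]
f(OPT)+f(\mathcal E)&\le f(OPT\cup S)+f(OPT\cup\bar S)\\
&\le\bigl[f(T)+|\bar S|\delta\bigr]+\bigl[f(\bar S\cup T_2)+d_2+|S|\delta\bigr].
\end{aligned}$$
Each chain begins with submodularity. Its first bracket comes from Lemma 1 and $f(S)\le f(T)$. Its second bracket bounds the optimum of the subcall, by the definition of $d_1$ or $d_2$. Rearranging gives the last two claims, since their right sides are nonnegative. ∎

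These four relations are enough to carry the invariant through the recursion.

**Lemma 3.** *Every call satisfies $d^2\le2pq$.*

*Proof.* We use induction on $|\mathcal E|$. A call that returns in Step 3 has $d=0$. For any other call, Lemma 2 and the induction hypothesis give
$$2pq\ge2(p_1+p_2)(q_1+q_2)\ge d_1^2+d_2^2+2p_1q_2 .$$
If $d\le\max\{d_1,d_2\}$, we are done. Otherwise $p_1\ge d-d_1>0$ and $q_2\ge d-d_2>0$, so
$$2pq\ge d_1^2+d_2^2+2(d-d_1)(d-d_2)=d^2+(d-d_1-d_2)^2\ge d^2. \qquad ∎$$

It remains to apply the invariant just below the top of the recursion.

*Proof (of Theorem 1).* Let $c=(1+\sqrt3)/2$. Since $c(c-1)=1/2$, the AM–GM inequality gives $\sqrt{2xy}\le(c-1)x+cy$ for all $x,y\ge0$.

We claim that the first call has $d\le c\,f(T)$. This is clear if it returns in Step 3. Otherwise, Lemmata 2 and 3 give
$$d\le p_1+\sqrt{2p_1q_1}\le c\,(p_1+q_1),\qquad d\le q_2+\sqrt{2p_2q_2}\le c\,(p_2+q_2).$$
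Adding these, we get $2d\le c\,(p+q)\le2c\,f(T)$, where the last step uses the nonnegativity of $f$. This proves the claim. As $n\delta=\varepsilon L\le\varepsilon f(OPT)$, it follows that
$$(1-\varepsilon)f(OPT)\le f(T)+d\le(1+c)f(T).$$
Finally, $1/(1+c)=1-1/\sqrt3>0.4226$, and $0.995\cdot0.4226>0.42$.

For the running time, submodularity and nonnegativity give $f(A)\le\sum_{e\in A}f(\{e\})$ for nonempty $A$. Hence all values lie in $[0,nL]$, and each call makes at most $n^2/\varepsilon$ improvements in Step 2 (none if $L=0$). Each search for an improvement takes $O(n)$ queries. There are at most $2n-1$ calls, because a call that recurses splits its ground set into two nonempty parts. The algorithm therefore makes $O(n^4/\varepsilon)$ queries, with polynomial work per query. ∎

## 4 Structural Improvement Algorithm

Following [6], the *structural similarity* of a set $R$ to $OPT$ is $V=f(R\cap OPT)+f(R\cup OPT)$. Let $\Delta=V-2f(R)$, and assume that $V>0$ and $\Delta\ge0$. Theorem 2 of [6] turns $R$ into a random set of expected value at least
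$$\frac V4\Bigl[2-\ln\Bigl(1+\frac{2\Delta}V\Bigr)\Bigr]-O(n^{-1})f(OPT).\tag{2}$$
Lemma 3 gives a deterministic way to do at least as well.

> **Structural Improvement for NSM** $(f,R,\mathcal E)$:
>
> 1. Set $S=\bar R$, and choose $\delta$ as in Theorem 1.
> 2. Perform Steps 4 and 5 of Recursive Local Search, and return $T_1\cup T_2$.

**Theorem 2.** *Structural Improvement runs in time polynomial in $n$ and $1/\varepsilon$, and returns a set of value at least*
$$f(R)+\frac{\Delta^2}{2V+\Delta}-\varepsilon f(OPT).$$
*For $\varepsilon=1/n$, this implies the bound (2).*

*Proof.* The running time is bounded as in Theorem 1. Let $g=q_1+p_2+n\delta$. Inequality (1) does not require local optimality, so the output has value at least $f(R)+g-n\delta$. Since $n\delta\le\varepsilon f(OPT)$, it suffices to show that $g\ge\Delta^2/(2V+\Delta)$. This is immediate if $g\ge\Delta$, so assume $g<\Delta$.

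The definitions of $d_1$ and $d_2$ give
$$f(R\cap OPT)\le f(R)+q_1+d_1+|R|\delta,\qquad f(R\cup OPT)\le f(R)+p_2+d_2+|\bar R|\delta ,$$
and so $\Delta-g\le d_1+d_2$. By nonnegativity, $p_1\le f(R)+q_1$ and $q_2\le f(R)+p_2$. Lemma 3 and the Cauchy–Schwarz inequality now yield
$$(\Delta-g)^2\le2\bigl(\sqrt{q_1p_1}+\sqrt{p_2q_2}\bigr)^2\le2(q_1+p_2)(p_1+q_2)\le2g\,(2f(R)+g).$$
Expanding, we obtain $\Delta^2\le g(2V+g)\le g(2V+\Delta)$, as required.

For the comparison with (2), the inequality $\ln(1+x)\ge2x/(2+x)$, valid for $x\ge0$, gives
$$\frac V4\Bigl[2-\ln\Bigl(1+\frac{2\Delta}V\Bigr)\Bigr]\le\frac V2-\frac{V\Delta}{2(V+\Delta)}=f(R)+\frac{\Delta^2}{2V+2\Delta}\le f(R)+\frac{\Delta^2}{2V+\Delta}. \qquad ∎$$
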